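# Flattened by an Excluded Minor: Rotational Dimension and the Colin de Verdière Number

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semidefinite dual of Fiedler's absolute algebraic connectivity asks for an embedding of a connected graph with barycenter in the origin, bounded edge lengths and maximum variance. Göring, Helmberg and Wappler bounded the minimal dimension of an optimal embedding by the tree-width plus one. They suggested that graph minors might give much better bounds, in particular for planar graphs. We show that this dimension, in the worst case over node weights and edge lengths, agrees with the Colin de Verdière number $\mu$ up to a logarithmic factor: there is always an optimal embedding of dimension $O(\mu\log(\mu+1))$. Three dimensions suffice for planar graphs, four for linklessly embeddable graphs, and $O(h^2)$ for graphs of Hadwiger number $h$. More generally, an embedding subject to $p\ge1$ homogeneous linear equilibrium constraints can be flattened to dimension $O(h^2p)$ while keeping these constraints and all norms, and without lengthening any edge.

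**Keywords:** spectral graph theory, semidefinite programming, embedding, rotational dimension, graph minors, Colin de Verdière number

**MSC 2020:** 05C50; 90C22, 05C83, 05C10

## 1 Introduction

Throughout, $G=(N,E)$ is a connected simple graph on $N=\{1,\dots,n\}$ with $n\ge2$. For an edge $ij$ put $E_{ij}=(e_i-e_j)(e_i-e_j)^T$. Edge weights $w\ge0$ give rise to the Laplacian $L_w=\sum_{ij\in E}w_{ij}E_{ij}$. Fiedler's *absolute algebraic connectivity* [7] is the largest value of its second smallest eigenvalue for a fixed total weight.

Göring, Helmberg and Wappler [10] studied the dual problem. It spreads the nodes as far as possible around their barycenter, with the edges acting as ropes. The same problem arises for fastest mixing Markov processes and in maximum variance unfolding [28]. The coordinates of an optimal embedding are Fiedler vectors of the optimal Laplacian. So the minimal dimension of such an embedding is the number of eigenvectors needed to certify optimality.

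By [10] this dimension is at most the tree-width plus one. The bound extends to arbitrary node weights and edge lengths, and the worst case over these data is a minor monotone parameter, the *rotational dimension* [11]. Graphs of rotational dimension at most two are characterized in [11], and graphs with large cliques are treated in [9]. General rank reduction [1, 25] yields the bound $\sqrt{2|E|}$. None of these results gives a constant for planar graphs, the class for which the authors of [10] expected minors to do much better. They also noticed a resemblance to the Colin de Verdière number $\mu(G)$ [5, 14], but did not expect a direct connection, since the embedding problem involves no strong Arnold property.

We show that the two parameters agree up to a logarithmic factor (Th. 2). For $\mu(G)\le4$ they coincide, with the single exception of $K_{3,3}$. This determines the graphs of rotational dimension at most three and at most four (Th. 3). Excluding any fixed minor bounds the dimension, also in the presence of several equilibrium constraints (Th. 4). We do not know whether the logarithmic factor is needed, or even whether equality holds for all $G\ne K_{3,3}$.

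The general bound is obtained in two steps. First, all but $O(\mu^2)$ dimensions of the relevant eigenspace are due to a single separator (Th. 8), and this part can be folded into a plane. Second, the remaining dimensions are reduced by repeatedly stretching the embedding in a generic direction.

The strong Arnold property is known to be tied to uniqueness in semidefinite completion problems, see Laurent and Varvitsiotis [20] and Oba and Tanigawa [24]. That connection produces lower bounds on the dimension. For upper bounds one has to handle the instances in which the property fails. Excluded minors are also known to bound the size of Laplacian eigenvalues [2, 17, 18], whereas we need information on multiplicities under arbitrary weights. For 3-connected graphs of bounded genus with a volume growth condition, a multiplicity bound quadratic in the position of the eigenvalue is given in [21].

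Section 2 states the results. Section 3 treats folding and the low dimensional cases. Section 4 extracts clique minors from systems of rarely intersecting paths, and Section 5 applies this to eigenspaces. Section 6 proves the bound in terms of $\mu$.

We write $\langle A,B\rangle=\sum_{ij}A_{ij}B_{ij}$, $A\succeq0$ for positive semidefiniteness, $A[C]$ for a principal submatrix and $\mathbf 1$ for the vector of all ones. The *Hadwiger number* $h=h(G)$ is the order of a largest complete minor. All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2 Rotational Dimension and Main Results

For node weights $s>0$ and edge lengths $l\ge0$ consider

$$\begin{array}{rl}\max&\sum_{i\in N}s_i\|v_i\|^2\\ \text{s.t.}&\sum_{i\in N}s_iv_i=0,\\ &\|v_i-v_j\|\le l_{ij}\quad\text{for }ij\in E,\\ &v_i\in\mathbb R^n\quad\text{for }i\in N.\end{array}\tag{1}$$

Unit data give the problem of [10]. We identify an embedding with the matrix $V=[v_1,\dots,v_n]$ or with its Gram matrix $X=V^TV$. Its *dimension* is the rank of $V$.

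**Definition 1** *The rotational dimension $\operatorname{rotdim}(G)$ is the least $d$ such that, for all $s$ and $l$, problem (1) has an optimal embedding of dimension at most $d$.*

By [11] it makes no difference whether zero weights or lengths are admitted.

Let $\mathcal A$ be the space of symmetric $n\times n$ matrices whose off-diagonal entries vanish outside $E$. We call $M\in\mathcal A$ a *Schrödinger matrix* if $M_{ij}<0$ for all $ij\in E$. Its *index* is the number of its negative eigenvalues.

For a subspace $K\subseteq\mathbb R^n$ let $\mathcal A|_K$ be the space of quadratic forms on $K$ obtained by restricting members of $\mathcal A$. We call $K$ *full* if every quadratic form on $K$ arises in this way. Equivalently, no nonzero symmetric matrix with range in $K$ vanishes on the diagonal and on $E$. So $M$ has the strong Arnold property if and only if $\ker M$ is full. The number $\mu=\mu(G)$ is the largest dimension of a full kernel of a Schrödinger matrix of index one.

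We use the following facts, see [5, 14, 23]. The parameter $\mu$ is minor monotone. It satisfies $\mu\ge h-1$ and $\mu(K_{a,b})\le\min\{a,b\}+1$, the latter with equality if $\max\{a,b\}\ge3$. For connected graphs the conditions $\mu\le1,2,3,4$ characterize paths, outerplanar, planar and linklessly embeddable graphs, respectively.

**Theorem 2 (Colin de Verdière Bound)** *Every connected graph $G$ satisfies*

$$\operatorname{rotdim}(G)=O\big(\mu(G)\log(\mu(G)+1)\big).$$

*Conversely, $\operatorname{rotdim}(G)\ge\mu(G)$ unless $G=K_{3,3}$.*

**Theorem 3 (Low Dimensions)** *If $G$ is connected and $\mu(G)\le4$, then $\operatorname{rotdim}(G)\le\mu(G)$. A connected graph has rotational dimension at most three if and only if it is planar or $K_{3,3}$, and at most four if and only if it is linklessly embeddable.*

The bound in terms of the Hadwiger number does not depend on the objective function.

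**Theorem 4 (Flattening)** *Let $G$ be connected, let $B\in\mathbb R^{n\times p}$ with $p\ge1$, and let $V$ be an embedding with $VB=0$. There is an embedding $V'$ of dimension $O(h^2p)$ with $V'B=0$ and*

$$\|v_i'\|=\|v_i\|\quad(i\in N),\qquad\|v_i'-v_j'\|\le\|v_i-v_j\|\quad(ij\in E).$$

*In particular, $\operatorname{rotdim}(G)=O(h^2)$.*

**Remark 5** *For unit data the only optimal embedding of $K_n$ is the regular simplex [10]. So the dimensions three and four in Th. 3 are needed already for the problem of [10]. Moreover, the rotational dimension is bounded on a minor closed class if and only if the class omits some graph. Th. 4 also applies to other semidefinite programs. For example, the bisection relaxation $\min\{\langle L_w,X\rangle:X\succeq0,\ X\mathbf 1=0,\ X_{ii}=1\}$ with $w\ge0$ has an optimal solution of rank $O(h^2)$.*

Low dimensional solutions cannot be obtained by merely passing to an extreme point of the optimal set.

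**Example 6 (Stars)** *For a star with at least two leaves and unit data, the center is placed in the origin and the leaves may be any unit vectors with sum zero. Choose $\binom{r+1}2$ unit vectors $a\in\mathbb R^r$ whose matrices $aa^T$ are linearly independent, and use the vectors $\pm a$ as leaves. The Gram matrix is an extreme point of the optimal set and has rank $r$, although two dimensions suffice.*

The large eigenspace of a star is caused by its center. We next describe this effect in general.

**Definition 7** *Let $M$ be a Schrödinger matrix and $S\subseteq N$. A component $C$ of $G-S$ is a* branch *at $S$ if $M[C]z_C=0$ for some $z_C>0$. Extend $z_C$ by zeros and put*

$$\mathcal Z_S=\operatorname{span}\{z_C:C\text{ a branch at }S\},\qquad\mathcal W_S=\mathcal Z_S\cap\ker M,\qquad\beta(M)=\max_S\dim\mathcal W_S.$$

By the Perron-Frobenius Theorem, $C$ is a branch if and only if $M[C]$ is positive semidefinite and singular. In that case $z_C$ spans its kernel.

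**Theorem 8 (Separator-Eigenspace)** *Every Schrödinger matrix $M$ of index $p$ satisfies*

$$\dim\ker M\le\beta(M)+O(h^2p).$$

**Example 9 (Chains of Triangles)** *The dependence on $p$ is optimal. Take $p$ disjoint triangles, each with the matrix $-\mathbf 1\mathbf 1^T$. Connect them by $p-1$ edges $ij$ and add the matrices $E_{ij}$. Then $h=3$ and the index is at most $p$. The vectors that sum to zero on each triangle and are constant on each new edge form a subspace of the kernel of dimension at least $p+1$. Each of its nonzero members changes sign along an edge, so it meets every $\mathcal W_S$ trivially.*

## 3 The proof of the Low Dimensions Theorem 3

Two embeddings are *equivalent* if they have the same norms and edge lengths, i.e., if their Gram matrices agree on the diagonal and on $E$. An embedding *lies in* a subspace $K\subseteq\mathbb R^n$ if the rows of $V$ belong to $K$.

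Optimal edge weights may vanish. A barrier term removes this difficulty.

**Observation 10 (Positive Weights)** *Suppose that for every Schrödinger matrix $M$ of index one, every embedding lying in $\ker M$ is equivalent to one of dimension at most $d$ lying in $\ker M$. Then $\operatorname{rotdim}(G)\le d$.*

**Proof.** Given $s$, $l$ and $\varepsilon>0$, maximize

$$\langle\operatorname{diag}(s),X\rangle+\varepsilon\sum_{ij\in E}\log\big(l_{ij}^2+\varepsilon-\langle E_{ij},X\rangle\big)$$

over the cone $\{X\succeq0:Xs=0\}$. The domain is bounded because $G$ is connected, so there is a maximizer $X_\varepsilon$. Put $w_{ij}=\varepsilon/(l_{ij}^2+\varepsilon-\langle E_{ij},X_\varepsilon\rangle)>0$ and $M=L_w-\operatorname{diag}(s)$.

By optimality, $M$ is positive semidefinite on $s^\perp$ and $\langle M,X_\varepsilon\rangle=0$. Since $M\mathbf 1=-s$ and $\mathbf 1^TM\mathbf 1<0$, the index is one and

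$$\ker M=\{x\in s^\perp:x^TMx=0\}.\tag{2}$$

Hence $X_\varepsilon$ lies in $\ker M$. Replace it by an equivalent $X_\varepsilon'$ of rank at most $d$ lying in $\ker M$. Then $X'_\varepsilon s=0$.

Comparison with an optimal solution of (1) shows that $\langle\operatorname{diag}(s),X'_\varepsilon\rangle$ falls short of the optimal value by at most $\varepsilon\sum_{ij\in E}\log(1+l_{ij}^2/\varepsilon)$. So any limit point for $\varepsilon\to0$ is optimal for (1) and has rank at most $d$. ■

The next step extends the balancing of components in [10] to several constraints.

**Observation 11 (Folding Branches)** *Let $M$ be a Schrödinger matrix, $S\subseteq N$ and $B\in\mathbb R^{n\times p}$. Let $V$ be an embedding with $VB=0$ and row space $R$, and let $r$ be the codimension of $R\cap\mathcal Z_S$ in $R$. Then $V$ is equivalent to an embedding of dimension at most $r+p+1$ lying in $R+(\mathcal Z_S\cap\ker B^T)$.*

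**Proof.** After an orthogonal change of coordinates, all but $r$ rows of $V$ belong to $\mathcal Z_S$. These rows form a matrix $\sum_ja_jz_j^T$, where $z_1,z_2,\dots$ are the vectors of the branches. Distinct branches are disjoint and nonadjacent. So the contribution of these rows to norms and edge lengths depends only on the numbers $\|a_j\|$.

Put $T_k=\sum_{j\le k}a_jz_j^TB$. We choose $a_j'\in\mathbb R^{p+1}$ successively, so that $\|a_j'\|=\|a_j\|$ and the columns of $T_k'=\sum_{j\le k}a_j'z_j^TB$ have the same Gram matrix as those of $T_k$. The linear isometry taking the $p$ columns of $T_{k-1}$ to those of $T_{k-1}'$ extends to an isometry into $\mathbb R^{p+1}$ that is also defined on $a_k$. Let $a_k'$ be the image of $a_k$. The last $T_k$ is zero, hence so is the last $T_k'$. Now replace $\sum_ja_jz_j^T$ by $\sum_ja_j'z_j^T$. ■

For index one, all branches have the same neighbors. This goes back to [12, 14, 26], and we include the short argument in the next proof.

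**Lemma 12** *Let $M$ be a Schrödinger matrix of index one with $\beta(M)\ge\max\{2,\mu-1\}$. Every embedding lying in $\ker M$ is equivalent to one of dimension at most $\mu$ lying in $\ker M$.*

**Proof.** Let $z_0>0$ be the eigenvector of the negative eigenvalue. A vector $x\perp z_0$ has $x^TMx\ge0$, with equality only on $\ker M$. The form $M$ vanishes on $\mathcal Z_S$, so

$$\mathcal W_S=\mathcal Z_S\cap z_0^\perp\qquad\text{for all }S\subseteq N.\tag{3}$$

Thus some $S$ has $q=\beta(M)+1$ branches $C_1,\dots,C_q$. Scale their vectors so that $z_0^Tz_j=1$. By (3), $y=Mz_j$ does not depend on $j$. Its support $S_0$ is the set of neighbors of $C_j$ outside $C_j$, and is nonempty. Hence $K_{|S_0|,q}$ is a minor of $G$. Since $q\ge\max\{3,\mu\}$, this forces $|S_0|+1\le\mu$.

For every component $C$ of $G-S_0$ we have $M[C]\succeq0$. Otherwise $C\ne C_1$, and a vector on $C$ with negative value, plus a suitable multiple of $z_1$, would be a vector in $z_0^\perp$ with negative value. Consequently every $x\in\ker M$ that vanishes on $S_0$ belongs to $\mathcal Z_{S_0}$.

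All $x\in\ker M$ satisfy $y^Tx=0$. So vanishing on $S_0$ imposes at most $|S_0|-1$ independent conditions. Obs. 11 with $S_0$ and $B=z_0$ gives an equivalent embedding of dimension at most $|S_0|+1$. It lies in $\ker M$ by (3). ■

The lower bound uses the link between the strong Arnold property and uniqueness [20, 24]. The argument is related to Pendavingh's bound on the number of edges [26], which has the same exceptional graph.

**Lemma 13** *If $G\ne K_{3,3}$, then $\operatorname{rotdim}(G)\ge\mu$. Furthermore, $\operatorname{rotdim}(K_{3,3})=3$.*

**Proof.** By [11], a connected graph with an edge has rotational dimension one if it is a path, two if it is any other outerplanar graph, and at least three otherwise. This settles the case $\mu\le3$. For $K_{3,3}$, problem (1) is a semidefinite program on $s^\perp$ with nine constraints. By [1, 25] it has an optimal solution of rank $r$ with $\binom{r+1}2\le9$, so $r\le3$.

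Let $\mu\ge4$, and let $M$ have index one and a full kernel of dimension $\mu$. The set of all $u>0$ with $Mu<0$ is open and nonempty. For such $u$ put

$$D=\operatorname{diag}(u),\qquad s_i=-u_i(Mu)_i,\qquad w_{ij}=-M_{ij}u_iu_j.$$

Then $DMD=L_w-\operatorname{diag}(s)$. This matrix has index one, is positive semidefinite on $s^\perp$, and satisfies (2). Let the rows of $V$ be a basis of its kernel and put $l_{ij}=\|v_i-v_j\|$. Every feasible $V'$ satisfies

$$\sum s_i\|v_i'\|^2\le\sum w_{ij}\|v_i'-v_j'\|^2\le\sum w_{ij}l_{ij}^2,$$

with equality for $V$. So every optimal Gram matrix has the form $V^T(I+Y)V$ with $(v_i-v_j)^TY(v_i-v_j)=0$ for $ij\in E$.

Put $q_i=v_i^TYv_i$. Multiplying $\sum_jw_{ij}(v_i-v_j)=s_iv_i$ by $v_i^TY$ gives $(L_w-2\operatorname{diag}(s))q=0$. If this matrix is nonsingular, then $q=0$ and $V^TYV$ vanishes on the diagonal and on $E$. Fullness gives $Y=0$, so every optimal embedding has dimension $\mu$.

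It remains to consider the case that $H(u)=M+\operatorname{diag}((Mu)_i/u_i)$ is singular for all such $u$; note that $DH(u)D=L_w-2\operatorname{diag}(s)$. On the open set where $H(u)$ has maximal rank, its derivative vanishes as a form on its kernel. For a kernel vector $Dq$ this reads

$$\sum_iq_i^2\big(u_i(M\dot u)_i-(Mu)_i\dot u_i\big)=0\qquad\text{for all }\dot u\in\mathbb R^n,$$

that is, $L_w(q_i^2)_{i\in N}=0$. So we may take $q\in\{\pm1\}^n$.

The equation $H(u)Dq=0$ says $\sum_jM_{ij}(q_i+q_j)u_j=0$ for all $i$. There are finitely many sign vectors, so for one of them this holds identically in $u$. Then $\operatorname{diag}(q)M\operatorname{diag}(q)=-M$. Hence $M$ has a symmetric spectrum and rank two, and $G=K_{a,b}$ with $a+b-2=\mu\le\min\{a,b\}+1$. As $\mu\ge4$, we obtain $G=K_{3,3}$. ■

Following Kaluža and Tancer [16], call a subspace of $\mathbb R^n$ *semivalid* if each of its nonzero vectors $x$ has the following properties.

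(i) The positive and the negative support of $x$ are nonempty.

(ii) The positive support is connected, or it has two components and the negative support is connected.

(iii) Both supports are connected if $x$ has minimal support in the subspace.

(iv) If the positive support is disconnected, then no edge joins it to the negative support, and all components of the support have the same neighbors outside the support.

The kernel of any Schrödinger matrix of index one satisfies (i), (iii) and (iv) [16, Lemma 4]. Semivalid subspaces have dimension at most $\sigma(G)$ [16]. Here $\sigma$ is the parameter of van der Holst and Pendavingh [15], which satisfies $\sigma(G)\le t\iff\mu(G)\le t$ for $t\le4$.

**Proof of Theorem 3.** Let $\mu\le4$. We verify the assumption of Obs. 10 for $d=\mu$. If $\beta(M)\ge3$, use Lemma 12. Otherwise, by (3), there are at most three branches at any set.

If $x\in\ker M$ has disconnected positive support, then by (iv) the components of its support are branches at its zero set. There are at most three of them, so (ii) holds. Thus $\ker M$ is semivalid and has dimension at most $\mu$. The characterizations now follow from Lemma 13. ■

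## 4 Path Systems and Clique Minors

A *path system* is a finite family $\Omega$ of paths of $G$ with positive weights $\rho(\omega)$. A path may consist of one node, which then counts as both of its ends.

For $X\subseteq N$ let $\operatorname{vol}(X)$ be the sum of the weights $\rho(\omega)$, each multiplied by the number of ends of $\omega$ in $X$. Let $\partial X$ be the family of paths with exactly one end in $X$. For $0<\varphi\le1$ the system is *$\varphi$-expanding* if

$$\rho(\partial X)\ge\varphi\min\{\operatorname{vol}(X),\operatorname{vol}(N\setminus X)\}\qquad\text{for all }X\subseteq N.$$

Two paths *meet* if they share a node. In analogy to the intersection number of a flow [2], let $I(\Omega)$ be the sum of $\rho(\omega)\rho(\omega')$ over all ordered pairs that meet, including $\omega=\omega'$. A subfamily is *linked* if it is connected when each path is viewed as an edge between its ends.

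We will show that an expanding system with small $I(\Omega)$ forces a large clique minor. The construction follows the strategy of Plotkin, Rao and Smith [27] and of Krivelevich and Nenadov [19], but has to allow for paths that cross. Part (b) below is a weighted variant of [19, Lemma 3.1].

**Observation 14** *Let $F$ be a $\psi$-expanding path system with $0<\rho(F)\le1$. Put $g=\psi^2/4$ and let $\ell\ge1$ be an integer.*

*(a) Suppose every path meets paths of total weight at most $1/(g\ell)$. Then some linked subfamily of at most $\ell$ paths meets paths of total weight at least $g\ell I(F)/3$.*

*(b) Given at most $J$ subfamilies, each of weight at least $\delta>0$, some linked subfamily of at most $\ell+2J/(g^2\ell\delta)$ paths contains a member of each.*

**Proof.** Consider the following Markov chain on $F$. Choose one of the two ends of the current path uniformly. Then choose a path ending there, proportionally to its contribution to the volume of that node.

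The transition operator $P$ is reversible with respect to $\rho/\rho(F)$ and positive semidefinite. Its nonzero spectrum is that of the lazy random walk on the ends. By Cheeger's inequality its spectral gap is at least $g$. Take a stationary run of $\ell$ states. These form a linked subfamily.

Let $A\subseteq F$ have stationary probability $a>0$ and put $o(A)=(1-a)/a\le1/\rho(A)$. The number of visits to $A$ has mean $\ell a$ and variance at most $2\ell a(1-a)/g$. The second moment inequality gives

$$\Pr(\text{the run visits }A)\ge\Big(1+\frac{2o(A)}{g\ell}\Big)^{-1}\ge1-\frac{2o(A)}{g\ell}.\tag{4}$$

For (a), let $A$ consist of the paths meeting a given $\omega$. The first bound in (4) is at least $g\ell\rho(A)/3$. Multiply by $\rho(\omega)$ and sum over $\omega$.

For (b), let $A^+$ consist of the paths sharing an end with a member of $A$, and let $a^+$ be its probability. It is the support of $P1_A$, so by Cauchy-Schwarz

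$$a^2\le a^+\|P1_A\|^2\le a^+\big(a^2+(1-g)a(1-a)\big).$$

This means $o(A^+)\le(1-g)o(A)$. Apply (4) to $A,A^+,A^{++},\dots$ and sum. The expected number of paths needed to link the run to $A$ is then at most $2o(A)/(g^2\ell)$. Add these bounds over the given subfamilies. ■

**Lemma 15** *There is an absolute constant $c_0>0$ such that every $\varphi$-expanding path system of weight one satisfies $I(\Omega)\ge c_0\varphi^{26}/h^2$.*

**Proof.** Grouping the paths by one of their ends shows $I(\Omega)\ge1/n$. So the infimum of $I(\Omega)/\varphi^{26}$ over all admissible pairs $(\Omega,\varphi)$ in $G$ is positive. It suffices to treat a pair that is within a factor two of this infimum. Put $\alpha=I(\Omega)$ and

$$\psi=\frac\varphi6,\quad\varepsilon=\frac\varphi{100},\quad g=\frac{\psi^2}4,\quad\ell=\lceil\alpha^{-1/2}\rceil,\quad d=\frac{2\alpha}{\psi\varepsilon},$$

$$\gamma=\frac{6^{-26}g\ell\alpha}{12},\quad\delta=\frac{\psi\gamma}{16},\quad J=\frac{2\varepsilon}\gamma,\quad\zeta=\Big(2\ell+J+\frac{4J}{g^2\ell\psi\delta}\Big)d.$$

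Then $\gamma=\Theta(\varphi^2\sqrt\alpha)$, $g\ell d=O(\sqrt\alpha)$ and $d\le\zeta=O(\varphi^{-11}\sqrt\alpha)$. We may assume that $\alpha/\varphi^{26}$ is below a suitable absolute constant, since otherwise we are done. Hence $\gamma,\zeta\le\varepsilon$ and $g\ell d\le1$. We will prove

$$2h\zeta\ge\psi\varepsilon/8,\tag{5}$$

which implies the lemma.

Call a path *thin* if the paths meeting it have weight at most $d$. The family $D_0$ of the other paths has weight at most $\alpha/d=\psi\varepsilon/2$.

We construct disjoint connected sets $T_1,T_2,\dots\subseteq N$, one per round. We maintain a set $R$ of discarded nodes, its complement $U$, and a family $F$ of thin paths that have both ends in $U$ and avoid all $T_i$. The paths that leave $F$ because they meet a new set $T_i$ are collected in $D$. Initially $F=\Omega\setminus D_0$, and $R$ and $D$ are empty. Volumes always refer to $\Omega$.

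*Pruning.* At the start and after each round, repeat the following as long as possible. If $X\subseteq U$ satisfies $\operatorname{vol}(X)\le\operatorname{vol}(U)/2$ and $\rho(F\cap\partial X)<\psi\operatorname{vol}(X)$, move $X$ to $R$ and delete from $F$ all paths with an end in $X$. At all times

$$\rho(\partial R)\le\rho(D_0)+\rho(D\cap\partial R)+\psi\operatorname{vol}(R).$$

Assume $\rho(D)\le2\varepsilon$. If $\operatorname{vol}(R)\le1$ before a pruning step, then $\operatorname{vol}(R)\le3/2$ after it, and so $\rho(\partial R)\ge\varphi\operatorname{vol}(R)/3$. Therefore

$$\psi\operatorname{vol}(R)\le\rho(D_0)+\rho(D\cap\partial R)\le3\varepsilon.\tag{6}$$

By induction, (6) and $\operatorname{vol}(R)<1/5$ hold throughout. In particular $\rho(F)\ge3/4$. When pruning stops, $F$ is $\psi$-expanding. Scaling $F$ to weight one and using the choice of $(\Omega,\varphi)$ yields

$$I(F)\ge6^{-26}\alpha/4.\tag{7}$$

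*Attachments.* An *arc* is a thin path together with one of its ends in $U$, its start. It is *attached* to $T_i$ if the first node it has in any of the sets constructed so far belongs to $T_i$. Let $a_i$ be the weight of the arcs attached to $T_i$. This number never increases. Call $T_i$ *alive* if $a_i\ge\delta$.

The start $x$ of an arc has $0<\operatorname{vol}(\{x\})\le2d$. After pruning we thus have $\rho(F\cap\partial\{x\})\ge\psi\operatorname{vol}(\{x\})>0$. So $x$ lies in no $T_i$. Moreover, let $A_i$ be the family of paths in $F$ with an end at the start of an arc attached to $T_i$. Then $\rho(A_i)\ge\psi a_i/2$.

*A round.* Rounds are carried out while $\rho(D)<\varepsilon$. Each will add weight at least $\gamma$ to $D$, so there are at most $J$ of them.

By (7) and Obs. 14(a), there is a linked family $F_1\subseteq F$ of at most $\ell$ paths such that the family $A_0$ of paths in $F$ meeting it has weight at least $\gamma$. Apply Obs. 14(b) to $A_0$ and to the $A_i$ of all sets that are alive. Each of these families has weight at least $\psi\delta/2$. Let $F_2$ be the resulting linked family.

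The new set consists of the nodes of the paths in $F_1\cup F_2$, together with one further piece for each $T_i$ that is alive. This piece is the part before $T_i$ of an attached arc that starts at an end of a member of $F_2$.

The new set is connected, disjoint from the earlier ones, and adjacent to all that are alive. It is covered by at most $\zeta/d$ thin paths, so the paths meeting it have weight at most $\zeta$. Move those in $F$ to $D$ and prune. The weight of $D$ grows by at least $\gamma$ and at most $\zeta\le\varepsilon$, as required.

*Counting.* At the end $\rho(D)\ge\varepsilon$. Every path of $D$ with an end in $U$ yields an attached arc. So $a=\sum_ia_i$ satisfies $a\ge\varepsilon-\operatorname{vol}(R)$, and by (6) also $a\ge\psi\operatorname{vol}(R)-\psi\varepsilon/2$. Together these give $a\ge\psi\varepsilon/4$.

The sets that are not alive contribute at most $J\delta=\psi\varepsilon/8$ to $a$. Those that are alive are pairwise adjacent, so there are at most $h$ of them. Each contributes at most $2\zeta$. This proves (5). ■

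Since the dependence on $\varphi$ is polynomial, the lemma can be applied recursively without a logarithmic loss.

**Lemma 16** *For every path system $\Omega$ of weight one there are a partition of $N$ and a subfamily of weight at least $4/5$ with the following properties. Each path of the subfamily has both ends in one class, and each class carries weight $O(h^2I(\Omega))$ of the subfamily.*

**Proof.** Put $\alpha=I(\Omega)$. Discard the paths that meet weight more than $10\alpha$. Their weight is at most $1/10$. For $X\subseteq N$ let $r(X)$ be the weight of the remaining paths with both ends in $X$. Scaled to weight one, these form a system with $I\le10\alpha/r(X)$.

Put $\varphi(r)=(20h^2\alpha/(c_0r))^{1/26}$ and define $r_0=O(h^2\alpha)$ by $\varphi(r_0)=1/1600$. Start with the single class $N$. If a class $X$ has $r(X)>r_0$, its system is not $\varphi$-expanding for $\varphi=\varphi(r(X))$, by Lemma 15. So $X$ splits into nonempty sets $X_1,X_2$ with $r(X_1)\le r(X_2)$ such that the weight $b$ of the paths between them satisfies $b<\varphi(2r(X_1)+b)$. Hence $b\le4\varphi r(X_1)$.

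Discard the paths between $X_1$ and $X_2$, and charge their weight proportionally to the paths with both ends in $X_1$. Whenever a path is charged, the weight of its class is at least halved. The total charge is therefore at most $4\varphi(r_0)\sum_{k\ge0}2^{-k/26}<1/10$. ■

## 5 The proofs of the Separator-Eigenspace Theorem 8 and the Flattening Theorem 4

A large kernel that is not due to branches yields a random walk whose trajectories rarely meet. We use a rescaling in the spirit of Forster [8] and Cairoli's two-parameter form of Doob's inequality [4].

**Lemma 17** *Let $M$ be a Schrödinger matrix of index $p$ with $\kappa=\dim\ker M-\beta(M)\ge1$. There is a reversible continuous time Markov chain on a subset of $N$, with generator $-\Delta$ and stationary distribution $\pi>0$, such that*

*(i) the chain jumps only along edges of $G$,*

*(ii) $\Delta$ has at most $p$ eigenvalues below one,*

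*(iii) two independent stationary copies, run on $[0,1]$, visit a common node with probability $O(1/\kappa)$.*

**Proof.** Choose a $\kappa$-dimensional subspace of $\ker M$ that meets each of the finitely many $\mathcal W_S$ trivially. Let the rows of $V=[v_1,\dots,v_n]$ be a basis of it. A kernel vector $x$ with $x_ix_j\ge0$ for all $ij\in E$ belongs to $\mathcal W_S$, where $S$ is its zero set. So every nonzero vector of our subspace changes sign along an edge.

For $T\in\mathbb R^{\kappa\times\kappa}$ put

$$f(T)=-\sum_{i,j\in N}M_{ij}\|Tv_i\|\|Tv_j\|=2\sum_{ij\in E}|M_{ij}|\big(\|Tv_i\|\|Tv_j\|-(Tv_i)^TTv_j\big),$$

where the equality uses $VM=0$. If $f(T)=0$, then no row of $TV$ changes sign along an edge, so $T=0$. As $f$ is continuous and homogeneous of degree two, it attains a minimum on $\{\det T=1\}$. After a change of basis this minimum is attained at the identity.

Put $u_i=\|v_i\|$ and

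$$s_i=-u_i(Mu)_i=\sum_{j:\,ij\in E}|M_{ij}|(u_iu_j-v_i^Tv_j)\ge0.$$

The sum of the $s_i$ is the minimum of $f$ and thus positive. Differentiating $f(\exp(\tau H))$ at $\tau=0$ for all traceless symmetric $H$ gives

$$\sum_{i:\,u_i>0}s_i\frac{v_iv_i^T}{u_i^2}=\frac{\sum_is_i}\kappa I_\kappa.\tag{8}$$

Consider the subgraph induced by $\{i:u_i>0\}$. Let $N'$ be the union of its components on which $s$ is not identically zero, and put $M'=M[N']$. The index of $M'$ is at most $p$. All neighbors of $N'$ outside $N'$ have $v_j=0$, so the equations $VM=0$ and $s_i=-u_i(Mu)_i$ remain valid on $N'$.

Each component of $N'$ has a negative smallest eigenvalue. The corresponding positive eigenvectors add up to some $z>0$ with $M'z<0$. For small $\varepsilon>0$ define on $N'$

$$\tilde u=u+\varepsilon z,\qquad\tilde s_i=-\tilde u_i(M'\tilde u)_i>0,\qquad\pi=\tilde s/\mathbf 1^T\tilde s,\qquad\theta(i)=v_i/\tilde u_i,$$

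$$\Delta=I+\operatorname{diag}(\tilde s)^{-1}\operatorname{diag}(\tilde u)M'\operatorname{diag}(\tilde u).$$

Then $\Delta\mathbf 1=0$, the off-diagonal entries of $\Delta$ are nonpositive, and $\Delta$ is self-adjoint in $L^2(\pi)$. So $-\Delta$ generates a reversible chain satisfying (i) and (ii), and $\Delta\theta=\theta$. By (8) we may fix $\varepsilon$ so that $\|\theta(i)\|^2\ge1/2$ for all $i$ and $Q=\sum_i\pi_i\theta(i)\theta(i)^T$ has $\langle Q,Q\rangle\le2/\kappa$.

For independent stationary copies $\xi,\xi'$ put $Y(t,t')=\exp(t+t')\,\theta(\xi_t)^T\theta(\xi'_{t'})$. Since $\Delta\theta=\theta$, this is a martingale in each parameter when the other copy is fixed. If the copies visit a common node, then $Y\ge1/2$ somewhere on $[0,1]^2$. Apply Doob's inequalities first to the submartingale $t\mapsto\sup_{t'}|Y(t,t')|$ and then to $t'\mapsto Y(1,t')$. This gives

$$\Pr\big(\sup|Y|\ge\tfrac12\big)\le4\,\mathbb E\sup_{t'}Y(1,t')^2\le16\,\mathbb E\,Y(1,1)^2=16\exp(4)\langle Q,Q\rangle,$$

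which proves (iii). ■

**Proof of Theorem 8.** Assume $\kappa\ge1$ and take the chain of Lemma 17. From each trajectory select a path from $\xi_0$ to $\xi_1$ within the visited nodes, e.g., by erasing loops. The distribution of this path is a path system with $I(\Omega)=O(1/\kappa)$.

Apply Lemma 16 and let $r(X)=O(h^2/\kappa)$ be the weight carried by class $X$. Call $X$ *good* if $r(X)>\pi(X)/2$. The good classes carry weight at least $4/5-1/2$. So their number $q$ satisfies $\kappa=O(h^2q)$.

The normalized indicator functions $f_X$ of the good classes are orthonormal in $L^2(\pi)$, and

$$\langle f_X,\exp(-\Delta)f_X\rangle_\pi=\Pr(\xi_0\in X,\ \xi_1\in X)/\pi(X)\ge1/2.$$

All eigenvalues of $\exp(-\Delta)$ are at most one, and at most $p$ of them exceed $\exp(-1)$. By Ky Fan's principle, $q/2\le p+q\exp(-1)$. Hence $q\le8p$ and $\kappa=O(h^2p)$. ■

**Proof of Theorem 4.** Let $P$ be the orthogonal projector onto $\mathcal L=\ker B^T$ and put $X_\varepsilon=V^TV+\varepsilon P$ for $\varepsilon>0$. Maximize

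$$\sum_{ij\in E}\log\big(\|v_i-v_j\|^2+3\varepsilon-\langle E_{ij},X\rangle\big)$$

over all $X$ in the cone $\{X\succeq0:XB=0\}$ that have the same diagonal as $X_\varepsilon$. The matrix $X_\varepsilon$ belongs to the domain of the objective and to the relative interior of the cone. So there is a maximizer $X$, with Lagrange multipliers $y$ for the diagonal.

Let $w_{ij}>0$ be the reciprocals of the arguments of the logarithms at $X$. Then the Schrödinger matrix $M=L_w-\operatorname{diag}(y)$ is positive semidefinite on $\mathcal L$, and $\langle M,X\rangle=0$. Thus $M$ has index at most $p$ and maps the range $R$ of $X$ into $\mathcal L^\perp$. Hence $R\cap\ker M$ has codimension at most $p$ in $R$.

By Th. 8 there is an $S$ for which $R\cap\mathcal W_S$ has codimension $O(h^2p)$ in $R$. Obs. 11 yields an equivalent Gram matrix $X'$ of rank $O(h^2p)$ with $X'B=0$. Any limit point of these matrices for $\varepsilon\to0$ has the required properties. For the last claim take $B=s$ and an optimal $V$. ■

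## 6 The proof of the Colin de Verdière Bound, Theorem 2

By Lemma 12 and Th. 8 only kernels of dimension $O(\mu^2)$ remain to be treated. We measure progress by $m(K)=\dim\mathcal A|_K$, the number of independent constraints that equivalence imposes within $K$.

Call a subspace $K$ *tame* if the following holds: whenever $Z\in\mathcal A$ is positive semidefinite on $K$ and its null space in $K$ is full, this null space has dimension at most $\mu$. We need the usual transversality argument behind the strong Arnold property in the following form.

**Observation 18 (Persistence)** *Let $f(\tau,a)$ be a smooth family of quadratic forms on a Euclidean space, defined near $(0,a_0)$, with $f(0,\cdot)$ linear. Suppose that $f(0,a_0)$ is positive semidefinite with null space $U$, and that $a\mapsto f(0,a)|_U$ is onto the quadratic forms on $U$. For small $\tau$ there are $a_\tau\to a_0$ such that $f(\tau,a_\tau)$ is positive semidefinite with a null space $U_\tau\to U$ of the same dimension.*

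**Proof.** The block on $U^\perp$ is positive definite near $(0,a_0)$. Its Schur complement vanishes at $(0,a_0)$ and has the surjective partial derivative $a\mapsto f(0,a)|_U$. Apply the implicit function theorem. ■

**Lemma 19** *The kernel of a Schrödinger matrix of index one is tame. If $K$ is tame and $Z_0\in\mathcal A$ is positive semidefinite on $K$, then the null space of $Z_0$ in $K$ is tame.*

**Proof.** In the first case put $K=\mathbb R^n$ and let $Z_0$ be the given matrix. In both cases let $K'$ be the null space of $Z_0$ in $K$. Let $Z_1\in\mathcal A$ be positive semidefinite on $K'$ with full null space $U$.

The form $Z_0$ is nondegenerate on the orthogonal complement of $K'$ in $K$. The Schur complement of this block in $(Z_0+\tau Z)|_K$ equals $\tau f(\tau,Z)$, where $f$ is smooth and $f(0,Z)=Z|_{K'}$. By Obs. 18 there are $Z_\tau\to Z_1$ in $\mathcal A$ such that, for small $\tau>0$, the form $(Z_0+\tau Z_\tau)|_K$ has the same index as $Z_0|_K$ and a null space of dimension $\dim U$ close to $U$. This null space is full, because fullness is an open condition.

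In the first case $Z_0+\tau Z_\tau$ is a Schrödinger matrix of index one. In the second it is positive semidefinite on the tame space $K$. Either way $\dim U\le\mu$. ■

The next lemma degenerates $\mathcal A|_K$ into the matrix space of an auxiliary graph. It uses two known results. By Mader's theorem [6, Th. 1.4.3], a graph of average degree at least $4t$, $t\ge1$, has a $(t+1)$-connected subgraph. By Lovász, Saks and Schrijver [22], the nodes of a $t$-connected graph on $k$ nodes can be represented by vectors in $\mathbb R^{k-t}$ so that nonadjacent nodes get orthogonal vectors and any $k-t$ vectors are linearly independent. Van der Holst [13] observed that the Gram matrix of such vectors has the strong Arnold property.

**Lemma 20** *A tame subspace $K$ satisfies $m(K)\le(2\mu+1)\dim K$.*

**Proof.** Let $k=\dim K\ge1$. Choose $k$ of the $n$ coordinates that form a coordinate system $y_1,\dots,y_k$ on $K$. Then $\mathcal A|_K$ contains all $y_i^2$. Give the monomial $y_iy_j$ ($i\le j$) the weight $2^i+2^j$. These weights are distinct.

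The *leading monomial* of a nonzero form is its monomial of least weight. By Gaussian elimination, exactly $m(K)$ monomials are leading for members of $\mathcal A|_K$. They include the squares. The other $m(K)-k$ are the edges of a graph $G_0$ on $\{1,\dots,k\}$.

For each leading monomial $y_iy_j$ choose $q_{ij}\in\mathcal A|_K$ in which it is leading and has coefficient one. With $D_\tau=\operatorname{diag}(\tau^{2^1},\dots,\tau^{2^k})$ put

$$f(\tau,a)(y)=\sum a_{ij}\,\tau^{-2^i-2^j}q_{ij}(D_\tau y).$$

This is a polynomial in $\tau$, and $f(0,a)=\sum a_{ij}y_iy_j$.

Suppose $m(K)>(2\mu+1)k$. Then $G_0$ has a $(\mu+1)$-connected induced subgraph, say on $k_1$ nodes. Represent it in $\mathbb R^{k_1-\mu-1}$ as described above, and extend the Gram matrix by the identity on the other nodes. The result is a positive semidefinite form $f(0,a_0)$ whose null space $U$ has dimension $\mu+1$.

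Let $Y$ be symmetric with range in $U$, and let it vanish on the diagonal and on the edges of $G_0$. Then $Y$ is supported on the subgraph. Each of its columns is a linear dependence among the vectors of the non-neighbors of one node. There are at most $k_1-\mu-2$ of these, so $Y=0$. Thus $a\mapsto f(0,a)|_U$ is onto.

By Obs. 18, for small $\tau>0$ some $f(\tau,a_\tau)$ is positive semidefinite with a null space $U_\tau$ of dimension $\mu+1$. The map $a\mapsto f(\tau,a)|_{U_\tau}$ is still onto. Undoing the substitution gives a positive semidefinite member of $\mathcal A|_K$ with the full null space $D_\tau U_\tau$. This contradicts tameness. ■

Now we spend one dimension of the embedding in order to remove a fixed fraction of the constraints.

**Lemma 21 (Stretching)** *Let $X\succeq0$ be nonzero and lie in a tame subspace $K$. Then $X$ is equivalent to $xx^T+X'$, where $x\in K$ and $X'\succeq0$ lies in a tame subspace $K'\subseteq K$ with*

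$$m(K')\le\Big(1-\frac1{2\mu+2}\Big)m(K).$$

**Proof.** Since $m$ is monotone, we may assume that $X$ lies in no smaller tame subspace of $K$. Regard all matrices as operators on $K$.

Some matrix equivalent to $X$ is positive definite on $K$. Otherwise convex separation would give a nonzero $Z\in\mathcal A|_K$ with $Z\succeq0$ and $\langle Z,X\rangle=0$. Then $X$ would lie in $\ker Z$, which is tame by Lemma 19.

For $c\in K\setminus\{0\}$ semidefinite duality therefore yields

$$\max\{c^TYc:Y\succeq0\text{ equivalent to }X\}=\min\{\langle Z,X\rangle:Z\in\mathcal A|_K,\ Z\succeq cc^T\}>0.$$

The minimum is attained by strict feasibility, and the maximum by compactness. The pairs $(c,Z)$ with $Z$ optimal form a semialgebraic set. So there is a semialgebraic choice $Z(c)$, and it is differentiable on a dense open set [3].

Fix $c$ in this set, let $Y$ be a maximizer, and put

$$Z=Z(c),\qquad K'=\ker Z,\qquad x=\frac{Yc}{\sqrt{c^TYc}},\qquad X'=Y-xx^T.$$

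Then $X'\succeq0$, $X'c=0$ and $c^Tx>0$. By complementarity, $Z-cc^T$ annihilates the range of $Y$, which contains $x$ and the range of $X'$. Hence $ZX'=0$, so $X'$ lies in the tame space $K'$. Furthermore, $Z\succeq cc^T$ implies $c\perp K'$. Thus $\ker(Z-cc^T)$ contains both $x$ and $K'$.

For $b\in K'$ let $Z_b\in\mathcal A|_K$ be the derivative of $Z(\cdot)$ at $c$ in direction $b$. For $y\in\ker(Z-cc^T)$ the function

$$\tau\mapsto y^TZ(c+\tau b)y-\big((c+\tau b)^Ty\big)^2$$

is nonnegative and vanishes at $\tau=0$. So $y^TZ_by=2(b^Ty)(c^Ty)$ on this kernel. In particular $Z_b$ vanishes as a form on $K'$, while polarization gives $x^TZ_bb=\|b\|^2c^Tx$.

Therefore $b\mapsto Z_b$ is an injective linear map from $K'$ into the kernel of the restriction $\mathcal A|_K\to\mathcal A|_{K'}$. With Lemma 20 we obtain

$$m(K)\ge m(K')+\dim K'\ge\Big(1+\frac1{2\mu+1}\Big)m(K'),$$

which is the claim. ■

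**Proof of Theorem 2.** The lower bound is Lemma 13. For the upper bound we verify the assumption of Obs. 10. Let $M$ be a Schrödinger matrix of index one and let $X$ lie in $\ker M$.

If $\beta(M)\ge\max\{2,\mu-1\}$, dimension $\mu$ suffices by Lemma 12. Otherwise $\beta(M)\le\mu$, and Th. 8 together with $h\le\mu+1$ gives $\dim\ker M=O(\mu^2)$. By Lemmas 19 and 20, $m_0=m(\ker M)=O(\mu^3)$.

Apply Lemma 21 repeatedly to the remainder $X'$. After $r$ steps, $X$ is equivalent to a sum of $r$ rank one matrices and a remainder, all lying in $\ker M$. The remainder lies in a subspace $K'$ with

$$m(K')\le m_0\exp\Big(-\frac r{2\mu+2}\Big).$$

A nonzero subspace has $m(K')\ge1$. So the remainder vanishes after at most $(2\mu+2)\log m_0+1=O(\mu\log(\mu+1))$ steps. ■
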